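# Rigidity of Counting Abstractions of the Blocks World in the Situation Calculus

Claude

*Autonomous unpublished manuscript*

## Abstract

Fang et al. (2025) abstract action theories into theories over finitely many Boolean fluents and counters. Their abstraction of the blocks world counts the blocks above a block $C$ and represents only two kinds of move. We ask what such an abstraction can remember if it must also represent the other moves. We consider sound abstractions in which every high-level step is refined by one low-level step, with arbitrary formulas in fluents and guards.

Suppose the abstraction keeps the number of blocks above $C$ and represents all moves of the other blocks. With $C$ left in place and $N\ge 31$ movable blocks, we prove that it has either at most $2N+15$ or at least $p(N)/2$ abstract states, where $p$ is the partition function. Counters force the first alternative on large instances with $C$ on the table. The proof classifies the rank-preserving bisimulations of Young's lattice, apart from the top three levels.

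If all moves are represented, then no nontrivial ground goal can be kept, not even $clear(C)$. Nor can any constant-free first-order sentence that says more, on large instances of a given size, than whether the gripper is empty.

## 1 Introduction

Counting is a standard way to describe infinitely many planning instances at once. One forgets the identity of objects and records how many of them satisfy a few formulas. When the counts determine which actions are possible and what they do, one can reason about the counts alone.

In the situation calculus (Reiter 2001), Banihashemi, De Giacomo, and Lespérance (2017) made this requirement precise through bisimulation, and Cui, Liu, and Luo (2021) added counting and transitive closure. Fang et al. (2025) then gave a syntactic construction of abstractions with integer counters. Their running example reduces the blocks world to a Boolean fluent $Holding$ and the number $Num$ of blocks above $C$.

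That example describes an agent who only unstacks blocks from above $C$ and puts them on the table. This suffices for finding a plan. It does not suffice for monitoring an agent who may do other things, or for verifying all behaviors. It is therefore natural to add the missing actions, together with whatever counters they need. To our knowledge, it has not been asked whether this is possible, or what the resulting abstractions can express.

We study this question for refinement mappings that refine each high-level action by a single low-level step. Our results are as follows.

1. For $N\ge31$, a rank-preserving bisimulation on the partitions of size at most $N$ is equality, is equality up to conjugation, or merges each level up to $N-3$ into one class (Theorem 1).
2. One more counter suffices to represent all moves of blocks other than $C$. If $Num$ is kept, further counters add almost nothing. On large instances with $C$ on the table, they reveal only the total size of the other towers whenever at least three blocks are above $C$ or held (Theorem 2).
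3. If all moves must be represented, then no choice of counters keeps a nontrivial ground goal (Theorem 3). The same holds for constant-free first-order sentences, except those that eventually depend only on the gripper and the number of blocks (Theorem 4).

The lower bounds are unconditional, and they do not depend on the logic in which the counters are defined.

## 2 Preliminaries

### Abstraction with Counters

A *high-level theory* $\mathcal D^h$ is a basic action theory with finitely many actions, predicate fluents and integer fluents. Actions have no arguments, and fluents have only a situation argument. The current fluent values determine which actions are possible and the values after each action. The linear integer theories of Fang et al. are of this kind, but we do not use linearity.

A *refinement mapping* $m$ sends each high-level action to a low-level Golog program, each predicate fluent to a sentence, and each integer fluent to a term $\#\vec x.\phi(\vec x)$ counting tuples of objects. These expressions may use low-level fluents, constants, transitive closure, counting and arithmetic. We use only that they are invariant under isomorphism. The *abstract state* of a low-level situation is the tuple of values of these sentences and terms. A situation is *$m$-reachable* if it results from refinements of high-level actions.

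An *$m$-bisimulation* relates high-level to low-level situations, including the two initial ones, so that three conditions hold for related pairs:

- **atom:** the high-level fluent values form the abstract state of the low-level situation;
- **forth:** if $m(\alpha)$ can be executed, then $\alpha$ is possible and the results are related;
- **back:** if $\alpha$ is possible, then some execution of $m(\alpha)$ gives a related result.

$\mathcal D^h$ is a *sound abstraction* if every low-level model is $m$-bisimilar to a model of $\mathcal D^h$. It is *complete* if the same holds with the two theories exchanged.

### Blocks World

We use the theory of Fang et al., with finitely many blocks, fluents $on$ and $holding$, and actions $pickup$, $putdown$, $unstack$ and $stack$. We add two customary preconditions, which are needed to preserve its state constraints: $pickup(x)$ requires $x$ to be on the table, and $stack(x,y)$ requires $x\ne y$. Initially, the gripper is empty and some block is above $C$.

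There are $r\ge1$ distinct *named* blocks, including $C$. All other blocks are *anonymous*. A *configuration* is an isomorphism type of states. Let $G_n$ be the graph of configurations with $n$ blocks, with an edge for each move. It is undirected and connected.

A *bisimulation* on a graph is an equivalence $\sim$ such that, if $x\sim y$ and $x\to\tilde x$, then $y\to\tilde y$ for some $\tilde y\sim\tilde x$. Thus walks can be *lifted* from a vertex to any equivalent vertex. A function or set is *invariant* if it is constant on classes. The distance to an invariant set is invariant.

### Young's Lattice

We identify a partition $\lambda=(\lambda_1\ge\lambda_2\ge\cdots)$ with its diagram, whose $i$-th row has $\lambda_i$ cells. Its size is $|\lambda|$, and its conjugate (transpose) is $\lambda'$. An *upper* or *lower cover* of $\lambda$ has one cell more or one cell less. A removable cell is a *corner*.

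Let $Y_N$ be the cover graph on the partitions of size at most $N$. *Level $k$* consists of the $p(k)$ partitions of $k$. We have $p(k)=e^{\Theta(\sqrt k)}$ (Hardy and Ramanujan 1918).

## 3 Covering Refinement Mappings

A *guarded action* is a program $\pi\vec x.\psi(\vec x)?;A(\vec x,\vec c)$. The *flat* mappings of Fang et al. assign one guarded action to each high-level action. We allow slightly more, which strengthens our negative results.

**Definition 1.** A refinement mapping is *one-step* if every $m(\alpha)$ is a nondeterministic choice among finitely many guarded actions.

**Definition 2.** A one-step mapping $m$ *covers* a set of actions if, in every $m$-reachable situation, each executable action of the set is an execution of some $m(\alpha)$. It *retains* a sentence or term if, within each model, its value at an $m$-reachable situation is a function of the abstract state.

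**Proposition 1.** *Let $\mathcal D^h$ be a sound abstraction of the blocks world relative to a one-step mapping $m$. Fix a model with $n$ blocks, and consider the graph of its $m$-reachable configurations and the moves made by the programs $m(\alpha)$. Having the same abstract state is a bisimulation on this graph, and it has $n^{O(1)}$ classes.*

**Example 1.** Let $rest(x)$ say that $x$ is neither held nor in the tower of $C$. Put $m(Holding)=\exists x.holding(x)$, $m(Num)=\#x.on^+(x,C)$ and $m(Rest)=\#x.rest(x)$. Take four actions:

- $PickAboveC$ unstacks a block above $C$. It requires $\neg Holding\wedge Num>0$ and decrements $Num$.
- $PutAboveC$ stacks the held block on the tower of $C$. It requires $Holding$ and increments $Num$.
- $PickRest$ picks up or unstacks a block satisfying $rest$. It requires $\neg Holding\wedge Rest>0$ and decrements $Rest$.
- $PutRest$ puts the held block on the table or on a block satisfying $rest$. It requires $Holding$ and increments $Rest$.

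Each action flips $Holding$. With the initial knowledge base $\neg Holding\wedge Num>0\wedge Rest\ge0$, this is a sound and complete abstraction. It covers all actions that do not move $C$. ∎

## 4 Bisimulations on Young's Lattice

The heights of the anonymous towers form a partition, and a move adds or removes one cell. We call a bisimulation on $Y_N$ *graded* if equivalent partitions have equal size. Equality, equality up to conjugation, and equality of size are examples. The next theorem says that there is little else.

**Theorem 1.** *Let $N\ge31$. Every graded bisimulation on $Y_N$ satisfies one of the following.*

1. *It is equality.*
2. *Its classes are the sets $\{\lambda,\lambda'\}$.*
3. *Each level up to $N-3$ is a single class, and levels $N-2$, $N-1$ and $N$ have at most $2$, $4$ and $7$ classes.*

So separating any two partitions of the same size $k\le N-3$ forces all partitions to be separated up to conjugation. The proof takes the first level that is split and two-colors it. If this level is at least $4$, the colors of twelve partitions close to a single row already yield a contradiction.

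## 5 Abstractions That Leave a Block in Place

Fix a tower, the *base*, that contains all named blocks, and $N$ further *loose* blocks. For $h\in\{0,1\}$ and $|\lambda|+h\le N$, let $x(\lambda,h)$ be the following configuration. The gripper holds $h$ loose blocks, the other towers have heights $\lambda$, and the remaining $a=N-|\lambda|-h$ loose blocks are on top of the base. Let $X$ be the set of these configurations.

**Proposition 2.** *Let $\sim$ be a bisimulation on a subgraph of $G_n$ that contains $X$ and all moves within $X$. Suppose that whenever $x\in X$ is equivalent to a configuration $y$ in $X$ or adjacent to $X$, then $y$ is in $X$ and has the same $a$ and $h$. Define $\lambda\approx\mu$ by $x(\lambda,0)\sim x(\mu,0)$. Then $\approx$ is a graded bisimulation on $Y_N$. Moreover, for $|\lambda|,|\mu|<N$, we have $x(\lambda,1)\sim x(\mu,1)$ iff $\lambda\approx\mu$.*

In the rest of this section, $C$ is the only named block. In a given model, the base consists of $C$ and the blocks initially below it, so that $a=Num$.

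**Theorem 2.** *Let $\mathcal D^h$ be a sound abstraction relative to a one-step mapping $m$ that retains $Num$ and covers all actions that do not move $C$. In every model with $N\ge31$ loose blocks, one of the following holds.*

1. *Configurations of $X$ with the same $a$ and $h$ have the same abstract state whenever $a+h\ge3$, and $X$ has at most $2N+15$ abstract states.*
2. *On $X$, the abstract state determines $\lambda$ up to conjugation, so there are at least $p(N)/2$ abstract states.*

*There is a constant $c$, depending on $m$, such that the first alternative holds whenever $N\ge c\log^2n$.*

Example 1 has $2N+1$ abstract states on $X$. Any number of further fluents and counters therefore adds at most $14$ on large instances with $C$ on the table.

**Corollary 1.** *Under the hypotheses of Theorem 2:*

1. *If $m$ retains a function of the heights $\lambda$ of the towers not containing $C$, then this function depends only on $|\lambda|$.*
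2. *The mapping $m$ is not flat.*

For instance, one cannot retain the number of other towers, their greatest height, or whether one of them is a single block.

**Example 2.** The condition $a+h\ge 3$ cannot simply be dropped. Add to Example 1 a fluent $Odd$, which says that the gripper is empty, $Num=0$, and the number of other towers is odd. For $Num=0$, split $PutRest$ into two actions according to the resulting parity. Odd parity can always be produced, and even parity can be produced iff $Rest>0$. All other actions make $Odd$ false. The result is again a sound and complete abstraction. ∎

## 6 Abstractions That Cover Every Action

We now let the named blocks move as well.

**Definition 3.** A sentence is *anchored* if there is $K\ge1$ with the following two properties.

- Its truth depends only on which named block is held, if any, and on the towers containing named blocks.
- Its truth does not change when, in such a tower, a maximal run of at least $K$ anonymous blocks is replaced by another run of at least $K$.

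It is *nontrivial* if it is true in some configuration and false in another.

Every Boolean combination of $on(c,d)$, $on^+(c,d)$, $holding(c)$, $clear(c)$ and $ontable(c)$, for named $c$ and $d$, is anchored. So is $Num=0$.

**Theorem 3.** *Let $\psi$ be a nontrivial anchored sentence. There is a constant $c$ such that, for all large $n$, every bisimulation on $G_n$ under which $\psi$ is invariant has at least $p(n-c)/2$ classes. Hence no one-step mapping that covers all actions and admits a sound abstraction retains $\psi$.*

In particular, the example of Fang et al. cannot be extended to all moves by a one-step mapping, whatever counters are added.

**Example 3.** For $clear(C)$, the only obstacle is stacking $C$ on another block. Add to Example 1 a fluent for holding $C$ and a counter $Below$ for the blocks below $C$, and forbid $PutAboveC$ and $PutRest$ while $C$ is held. Picking up $C$ adds $Below$ to $Rest$ and resets $Below$. Putting $C$ on the table changes no counter. This linear integer theory is a sound abstraction that covers every action except $stack(C,y)$. ∎

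Sentences without constants fare no better.

**Theorem 4.** *Let $\psi$ be a constant-free first-order sentence over $on$, $on^+$ and $holding$. Suppose it is retained by a one-step mapping that covers all actions and admits a sound abstraction. Then, for all large $n$, the truth of $\psi$ depends only on $n$ and on whether the gripper is empty.*

This excludes goals such as "all blocks are on the table" and "there is only one tower."

**Example 4.** Theorem 4 fails for sentences with counting. Consider "the gripper is empty and the number of towers is odd." A held block can be put either on the table or on another block, and these moves give different parities. So this sentence and $Holding$ define a three-state sound abstraction that covers all actions. ∎

## 7 Related Work

In generalized planning, the closest work is by Bonet and Geffner (2018). They call a set of abstract actions complete if it represents every concrete action, and they give such a set for the goal $clear(x)$. Example 1 uses their features. Their effects are qualitative, so counters change by unspecified amounts. Theorem 3 shows that no additional counters make these effects exact. Dong et al. (2025) construct sound and complete counting abstractions for domains with baggable types. Blocks do not form such a type, since $on$ relates two blocks.

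In classical planning, Nissim, Hoffmann, and Helmert (2011) study the size of bisimulations and obtain polynomial ones in several benchmarks by label reduction. Our bounds hold even when all action labels and the identities of all anonymous blocks are forgotten.

In the situation calculus, Banihashemi, De Giacomo, and Lespérance (2017) assume a form of coverage when they use abstractions for monitoring. Luo et al. (2020) and Fang et al. (2025) construct the high-level theory for a given mapping. We instead constrain all mappings of a class at once.

For Young's lattice, Pretzel and Siemons (2005) and Vatter (2008) reconstruct partitions from their subpartitions. Wires (2019) deduces that every partition is first-order definable from one constant, and that conjugation is the only nontrivial automorphism. The case of Theorem 1 in which level $2$ is split is the same induction. The preprint arXiv:2612.31679 studies isomorphic subtrees of the tree of standard Young tableaux, also by an analysis of corners. First-order logic and tree isomorphism can count covers, whereas a bisimulation cannot. We know of no earlier result that starts from a split at an arbitrary level.

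## 8 Conclusions and Future Work

We have examined which information survives in a one-step counting abstraction of the blocks world that represents all moves, or all moves except those of $C$. In the second case, if $Num$ is retained, two counters give essentially all that is available on large instances with $C$ on the table. In the first case, neither nontrivial anchored goals nor nontrivial constant-free first-order goals survive.

Three questions remain open. (1) Example 2 shows that the top level in Theorem 1 is exceptional, but we do not know whether all three top levels are. (2) Theorems 3 and 4 do not treat first-order sentences that speak both about named blocks and about the other towers. (3) We have no corresponding result for refinements by loop-free programs of several steps.

## Appendix: Supplemental Proofs

### Proof of Proposition 1

Take an $m$-bisimulation with a high-level model. By the forth condition, every $m$-reachable situation is related to a high-level one. Let $s$ and $t$ be $m$-reachable with the same abstract state, related to $s_h$ and $t_h$. Then $s_h$ and $t_h$ have the same fluent values.

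Suppose $m(\alpha)$ leads from $s$ to $\tilde s$. Then $\alpha$ is possible in $s_h$, hence in $t_h$, and it yields the same fluent values in both. By the back condition, $m(\alpha)$ leads from $t$ to a situation with the abstract state of $\tilde s$. Abstract states and guards depend only on configurations, so this gives a bisimulation on the graph.

A term counting $j$-tuples takes at most $n^j+1$ values, and there are finitely many fluents. ∎

### Proof of Theorem 1

Let $\approx$ be a graded bisimulation on $Y_N$. Lifting chains gives the following.

**(L)** If $\lambda\approx\mu$, then every subpartition of $\lambda$ is equivalent to a subpartition of $\mu$. The same holds for superpartitions in $Y_N$.

We also use two facts about lower covers.

**(C1)** Distinct partitions of the same size share at most one lower cover, namely their intersection.

**(C2)** A partition of size at least $3$ is determined by its set of lower covers (Vatter 2008, for deletions of one cell).

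Suppose first that each level up to $N-3$ is one class. By (L), every class at level $N-3+j$ has a member containing the row $(N-3)$. Such a member is determined by its rows after the first, which have at most $j$ cells. So there are at most $p(0)+\dots+p(j)$ classes, that is, $2$, $4$ and $7$ for $j=1,2,3$. This is alternative 3.

Otherwise, let $k$ be the least level with more than one class, so $2\le k\le N-3$. Since level $k-1$ is one class, we have:

**(F)** Every partition of $k-1$ has an upper cover in each class of level $k$.

**Lemma 1.** $k\le3$.

*Proof.* Suppose $k\ge4$. Call a partition of $k$ *red* if it is equivalent to $(k)$, and *blue* otherwise. Call a partition of size at least $k$ *pure* if all its subpartitions of size $k$ are red. Purity is invariant by (L), and $(N)$ is pure. So every red partition lies in a pure partition of size $N$.

The row $(k-1)$ has only two upper covers, so $(k-1,1)$ is blue by (F). Likewise, one of $(1^k)$ and $(2,1^{k-2})$ is blue. By (F), the partition $(k-2,1)$ lies in a red partition, and hence in a pure $\kappa$ of size $N$. As $\kappa$ has at least two rows and two columns, purity gives it at most $k-2$ columns and at most $k-1$ rows. Thus $31\le N\le(k-1)(k-2)$, and $k\ge8$.

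For $|\mu|\le4$, let $\langle\mu\rangle$ be the partition of $k$ obtained by putting a row of length $k-|\mu|$ on top of $\mu$. Give $\mu$ the color of $\langle\mu\rangle$. Then $(1)$ is blue. The coloring obeys two rules.

**(R1)** If $|\mu|\le3$, then $\mu$ and its upper covers do not all have the same color.

Indeed, they correspond to all upper covers of $(k-1-|\mu|,\mu_1,\mu_2,\dots)$, and (F) applies.

**(R2)** If $\mu$ is red and has a blue lower cover $\mu^-$, then there is $\sigma\supseteq\mu$ of size $|\mu|+3$ such that every $\eta\subseteq\sigma$ with $|\mu|\le|\eta|\le4$ is red.

Indeed, since $k+3\le N$, there is a pure $\kappa\supseteq\langle\mu\rangle$ of size $k+3$. Its first row has length exactly $k-|\mu|$, since otherwise $\kappa\supseteq\langle\mu^-\rangle$. Let $\sigma$ consist of its other rows. Each $\eta$ as above satisfies $\langle\eta\rangle\subseteq\kappa$.

Both rules are symmetric under conjugating $\mu$. By (R1) at $(1)$, we may therefore assume that $(2)$ is red. Apply (R2) to $(2)$, obtaining $\sigma$ of size $5$. If $\sigma$ contained $(2,1)$, it would also contain $(3)$ or $(1^3)$, contradicting (R1) at $(2)$ or at $(1,1)$. So $\sigma=(5)$, and $(3)$ and $(4)$ are red. By (R1) at $(2)$ and at $(3)$, both $(2,1)$ and $(3,1)$ are blue.

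Next, $(2,1,1)$ is blue. If $(1,1)$ is red, this follows by symmetry. If $(1,1)$ is blue, then $(1^3)$ is red by (R1) at $(1,1)$. The partition that (R2) gives for $(1^3)$ avoids $(2,1)$, so it is a column, and $(1^4)$ is red. Now (R1) at $(1^3)$ makes $(2,1,1)$ blue.

Finally, $(2,2)$ is red by (R1) at $(2,1)$, and so (R2) applies to it. But every partition properly containing $(2,2)$ contains $(3,1)$ or $(2,1,1)$, and both are blue. This is a contradiction. ∎

If $k=2$, then $\approx$ is equality on the levels up to $2$. By (C2) and induction, it is equality on all levels. This is alternative 1.

Let $k=3$. Applying (F) to $(2)$ and $(1,1)$ shows that the classes of level $3$ are $\{(3),(1^3)\}$ and $\{(2,1)\}$. So alternative 2 holds up to level $3$. The next two lemmas extend it to all levels.

**Lemma 2.** If $\lambda\approx\mu$, then $\mu\in\{\lambda,\lambda'\}$.

*Proof.* Let the *width* $w$ of a nonempty $\lambda$ be the larger of $\lambda_1$ and $\lambda'_1$. It is the greatest size of a subpartition avoiding $(2,1)$, so it is invariant by (L).

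Let the *core* be $\gamma=\lambda\cap[1,w-1]^2$. It contains every subpartition of smaller width. By (L) in both directions, equivalent partitions have equivalent cores. In particular, the number of cells outside the core is invariant.

We use induction on size. Let $\lambda\approx\mu$ have size at least $4$, and suppose $\mu\notin\{\lambda,\lambda'\}$. Neither is the $w\times w$ square, as that is determined by its width and size.

Let $u<w$ be the length of column $w$ of $\lambda$, and $v<w$ the length of row $w$. There are $u+v$ cells outside the core. The smallest subpartition with width $w$ and $u+v$ cells outside its core is the union of a $u\times w$ and a $w\times v$ rectangle. Its size $(u+v)w-uv$ is invariant by (L). Hence $u+v$ and $uv$ are the same for $\lambda$ and $\mu$.

So some $\kappa\in\{\mu,\mu'\}$ has the same ordered pair $(u,v)$ as $\lambda$. By induction, its core is $\gamma$ or $\gamma'$. Since $\kappa\ne\lambda$, its core is $\gamma'\neq\gamma$. Since $\kappa\ne\lambda'$, we have $u\ne v$.

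By induction, each lower cover of $\lambda$ is a lower cover of $\mu$ or of $\mu'$. By (C1), $\lambda$ has at most two corners. The same holds for $\mu$, and hence for $\kappa$. Conjugating both $\lambda$ and $\kappa$ if necessary, assume $u>v$.

Both $\gamma$ and $\gamma'$ contain the first $u$ rows of $[1,w-1]^2$. Since $\gamma\ne\gamma'$, both have a cell in the square $S=[u+1,w-1]^2$. One corner of $\lambda$ is $(u,w)$. The cells of $\lambda$ in $S$ require a second corner, which is not in row $w$ because $v<u$. There is no third corner, so $v=0$ and all cells below row $u$ lie in the rectangle spanned by the second corner. One of these cells is $(w-1,1)$, so that corner is in row $w-1$.

Hence $\gamma\cap S$ is a nonempty union of full columns of $S$. The same argument for $\kappa$ shows that it is a union of full rows. So $\gamma$ is the whole square $[1,w-1]^2$, contradicting $\gamma\ne\gamma'$. ∎

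**Lemma 3.** $\lambda\approx\lambda'$ for every $\lambda$.

*Proof.* Take a smallest counterexample $\lambda$. It has size at least $4$, and its class is $\{\lambda\}$ by Lemma 2. If $\nu$ is a lower cover of $\lambda$, then $\nu\approx\nu'$. So $\nu'$ has an upper cover equivalent to $\lambda$, which must be $\lambda$ itself. Thus $\lambda$ and $\lambda'$ have the same lower covers. By (C2) they are equal, a contradiction. ∎

This completes the proof of Theorem 1. ∎

### Proof of Proposition 2

By hypothesis, a move within $X$ can only be matched by a move within $X$ with the same values of $a$ and $h$. The only moves within $X$ that change $a$ are those between $x(\lambda,0)$ and $x(\lambda,1)$. This proves the last assertion.

The remaining moves join $x(\lambda,0)$ to $x(\nu,1)$, where $\nu$ is a lower cover of $\lambda$. Matching them from $x(\lambda,0)$ gives the bisimulation condition for lower covers. Matching them from $x(\nu,1)$ gives it for upper covers. Finally, $a$ and $h$ determine $|\lambda|$. ∎

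### Proof of Theorem 2

The set $X$ contains the initial configuration and is connected by covered moves. So the bisimulation of Proposition 1 is defined on all of $X$. We check the hypothesis of Proposition 2.

The value $a=Num$ is invariant. A member of $X$ has $h=1$ iff some move increases $Num$, so equivalent members have the same $h$. In a neighbor of $X$ outside $X$, the gripper holds $C$, and at least three moves are needed to reach $Num>0$. From a member of $X$, at most two covered moves suffice. So no such neighbor is equivalent to a member of $X$.

Now apply Theorem 1. Its first two alternatives give alternative 2. In its third, each class below level $N$ gives two abstract states, and each class at level $N$ gives one. The total is at most $2(N-2)+2\cdot2+2\cdot4+7=2N+15$.

The last assertion follows by comparing $n^{O(1)}$ with $p(N)/2=e^{\Theta(\sqrt N)}$. ∎

### Proof of Corollary 1

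For item 1, take two partitions of the same size and a sufficiently large model with $C$ on the table. Alternative 1 of Theorem 2 gives the corresponding configurations with empty gripper the same abstract state.

For item 2, suppose $m$ is flat. The abstract state determines whether some high-level action refined by $pickup$ is possible. When $h=0$ and $a>0$, this holds iff $\lambda$ has a part equal to $1$. So $x((N-3),0)$ and $x((1^{N-3}),0)$ have different abstract states, contradicting alternative 1. ∎

### Proof of Theorem 3

Let $n$ be large, and let $\sim$ be a bisimulation on $G_n$ under which $\psi$ is invariant. Let $D(x)$ be the distance from $x$ to the nearest configuration where $\psi$ has the opposite truth value. Then $D$ is invariant and changes by at most $1$ along an edge. We need two bounds.

**(D1)** If no named block is held, and every tower containing a named block has at least $t$ anonymous blocks on top, then $D\ge t-K$.

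Indeed, one of these top runs must become shorter than $K$.

**(D2)** If every named block has at most $t$ blocks above it, then $D\le\beta(t)$, for a bound $\beta(t)$ independent of $n$.

Indeed, empty the gripper and move all named blocks, and the blocks above them, to the table. Either truth value can then be produced using the named blocks and at most $2rK$ anonymous ones.

*Step 1: a copy of Young's lattice.* Call a configuration *packed* if the named blocks, in a fixed order, are the lowest $r$ blocks of one tower. Let $e$ be the number of anonymous blocks above them, and $h$ the number held.

Among packed configurations with $e=K$ and $h=0$, with any number of blocks, let $z_0$ minimize $D$. Let $\lambda^0$ be the heights of its other towers. For packed $x$ with $e\ge K+|\lambda^0|$, we claim that
$$D(x)=2(e-K)+h+D(z_0).\tag{1}$$

A walk that changes the truth value must first visit a packed configuration with $e=K$ and $h=0$. This takes at least $2(e-K)+h$ moves, which gives the lower bound. Conversely, in exactly this many moves we can remove $e-K$ blocks and build from them towers of heights $\lambda^0$, leaving any surplus on the table. The result is $z_0$ with additional anonymous towers, so a shortest walk from $z_0$ can be replayed. This proves (1).

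Let the base consist of the packed named blocks and $e_0=K+|\lambda^0|+1$ anonymous blocks above them, and put $N=n-r-e_0$. Equation (1) holds on $X$ and its neighbors, so there $D$ determines $e$ and $h$. Hence Proposition 2 applies. By Theorem 1, we obtain $p(N)/2$ classes unless
$$x_{\rm row}=x((N-3),0)\quad\text{and}\quad x_{\rm col}=x((1^{N-3}),0)$$
are equivalent.

*Step 2: they are not equivalent.* Define the constants
$$d_0=\beta(r),\quad L_0=1+2r(d_0+K+1),\quad t=K+d_0+L_0+1,\quad d_1=\beta(t+r).$$
Let $y$ be a single tower with, from the bottom, $n-r-t$ anonymous blocks, the $r$ named blocks, and $t$ anonymous blocks. It can be reached from $x_{\rm row}$ in a number $L$ of moves independent of $n$, by building on the tower of height $N-3$. By (D1), $D(y)\ge d_0+L_0+1$.

Consider a walk from $y$ along which $D>d_0$. It never uncovers a named block, since at the first such moment (D2) would give $D\le d_0$. So only the top $t$ blocks ever move, and (D2) gives $D\le d_1$ throughout.

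Suppose $x_{\rm row}\sim x_{\rm col}$. Then some $z\sim y$ is within $L$ moves of $x_{\rm col}$, and so $z$ has at least $N-3-L$ anonymous towers of height $1$. From $z$, empty the gripper and put $d_0+K+1$ of these blocks on each tower containing a named block. This takes at most $L_0$ moves, so $D>d_0$ throughout. Continue stacking until each such tower has $d_1+K+1$ anonymous blocks on top. By (D1), $D$ stays above $d_0$ and ends above $d_1$. Lifting this walk to $y$ contradicts the previous paragraph.

This proves the bound with $c=r+e_0$. The last assertion follows from Proposition 1. ∎

### Proof of Theorem 4

Suppose there are infinitely many $n$ for which the gripper does not determine $\psi$, and let $n$ be a large one. For every fixed sufficiently large $J$, we find $\Omega(n^{J/3})$ configurations that are pairwise inequivalent under any bisimulation making $\psi$ invariant. This contradicts Proposition 1. Constants in $O(1)$ depend only on $\psi$ and $J$.

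Forgetting names maps the moves from a configuration onto the moves from its image. So we may compute with partitions of $n$ (gripper empty) and of $n-1$ (gripper full). The distance between two of them is the size of their symmetric difference. In particular, conjugation preserves distances.

Call a tower *short* if its height is less than $K$, and *tall* otherwise. The *$K$-type* of a configuration records the state of the gripper, the number of towers of each short height, and the number of tall towers. These numbers are truncated at $K$. A type is *saturated* if they all equal $K$. By the Ehrenfeucht–Fraïssé arguments for linear orders and disjoint unions (Libkin 2004), $\psi$ depends only on the $K_0$-type for some $K_0$.

Let $V$ be the set of truth values of $\psi$ on the two saturated $K_0$-types. Let $Z$ be the set of configurations incident with an edge whose ends have a set of truth values other than $V$. Then $Z$ is invariant. It is nonempty, since otherwise $\psi$ would be constant or would flip along every edge, and so would be determined by the gripper.

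Put $K=K_0+1$. The $K$-type determines the $K_0$-types of the neighbors. So $Z$ is a union of $K$-types, and none of them is saturated.

Let $D$ be the distance to $Z$. Let $M_\rho(\lambda)$ be the maximum of $D$ over the ends of walks of length $2\rho$ from $\lambda$. This function is invariant. For $|\lambda|=n$, these ends are the partitions $\mu$ of $n$ with $|\lambda\setminus\mu|\le\rho$. It suffices to find a large family whose members are separated by the functions $M_\rho$. Fix $J\ge3K$, and let $Q$ be a large constant.

**Case 1: every type in $Z$ has fewer than $K$ tall towers.**

For a type in $Z$ that is realized with $n$ blocks, let $j$ be its number of tall towers. Let $s$ be the greatest short height occurring at least $K$ times, or $0$ if there is none. As $n$ is large, $(j,s)\ne(0,0)$. Choose such a type $\tau$ with $(j,s)$ lexicographically greatest, and define
$$o_{j,s}(\mu)=\sum_{i>j}\max(\mu_i-s,0).$$

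Suppose first that $j\ge1$. Put $H=\lfloor 2n/(2J+1)\rfloor$. Our family consists of the partitions of $n$ with $J+1$ parts in which $\lambda_i=H+u_i$ for $i\le J$. Here the $u_i$ are nonincreasing multiples of $Q$ in $[0,\sqrt n]$, and $u_1=\dots=u_j$ is the greatest such multiple. The last part is $H/2+o(n)$. The family has $\Omega(n^{(J-K)/2})$ members, which is $\Omega(n^{J/3})$.

For partitions $\mu$ of $n$ within distance $2J\sqrt n$ of the family, we claim that
$$D(\mu)=2\,o_{j,s}(\mu)+O(1).\tag{2}$$

On a type in $Z$ with parameters $(j^*,s^*)$, we have $o_{j^*,s^*}=O(1)$. So its distance from $\mu$ is at least $2\,o_{j^*,s^*}(\mu)-O(1)$. Also $o_{j^*,s^*}(\mu)\ge o_{j,s}(\mu)$. This is clear if $j^*=j$. If $j^*<j$, it holds because $\mu_j=H+o(n)$ and $\mu$ has $o(n)$ parts.

Conversely, cut all towers after the first $j$ down to height at most $s$. This frees $\Omega(n)$ blocks. Use them to raise the shorter towers to height $s$, and put the remainder on the first tower. Another $O(1)$ moves, taking blocks from the first tower, reach $\tau$. This proves (2).

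If $j=0$, use instead the conjugates of the family built with $s$ in place of $j$. The lower bound in (2) is as before, since all types have $j^*=0$ and $s^*\le s$. For the upper bound, $\mu$ has $H+o(n)$ towers, and cutting them to height $s$ frees at least $(J-s)H-o(n)$ blocks. This is enough to raise the shorter towers to height $s$. Arrange the remainder in towers of height $s$, with at most one exception.

The result is within $O(1)$ moves of $\tau$, because $\tau$ has a member in which all but $O(1)$ towers have height $s$. To obtain one, repeatedly exchange $s$ towers of a height $\ell<s$ for $\ell$ towers of height $s$, as long as at least $K$ towers of height $\ell$ remain. So (2) holds again. Since $o_{0,s}(\mu)=o_{s,0}(\mu')$, conjugation lets us assume from now on that (2) holds near the original family, with $j\ge1$.

For $\lambda$ in the family and an integer $L\in[H,\lambda_j]$, put $\rho_\lambda(L)=\sum_i\max(\lambda_i-L,0)$. If $|\lambda\setminus\mu|\le\rho_\lambda(L)$, then $\mu_1+\dots+\mu_j\ge jL$. This is clear if $\mu_j\ge L$. Otherwise, the rows after the $j$-th lose all their cells beyond column $L$, so the first $j$ rows lose at most $\sum_{i\le j}(\lambda_i-L)$ cells.

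Now
$$o_{j,s}(\mu)=n-\sum_{i\le j}\mu_i-\sum_{i>j}\min(\mu_i,s),$$
and the last sum is at least $s(J+1-j)$. Both lower bounds are attained by cutting the towers to height $L$ and putting the freed blocks on the last tower. By (2),
$$M_{\rho_\lambda(L)}(\lambda)=2n-2s(J+1-j)-2jL+O(1).\tag{3}$$

Let two members $\lambda$ and $\tilde\lambda$ first differ at index $i$, with $\lambda_i\ge\tilde\lambda_i+Q$. Put $L=\tilde\lambda_i$, $L^+=L+\lfloor Q/J\rfloor$ and $\rho=\rho_{\tilde\lambda}(L)$. Then $\rho_\lambda(L^+)\ge\rho+Q-i\lfloor Q/J\rfloor\ge\rho$. As $M_\rho$ is nondecreasing in $\rho$, equation (3) gives $M_\rho(\lambda)<M_\rho(\tilde\lambda)$ when $Q$ is large enough.

**Case 2: some type in $Z$ has at least $K$ tall towers.**

Call such types *rich*. Put $W=\lceil\sqrt n\rceil$. A member of our family has $u_i$ *medium* towers of height $2^iW$ for each $i=1,\dots,J$, where $u_i\le n^{1/3}$ is a multiple of $Q$. The remaining blocks are spread evenly over $K$ *huge* towers. The family has $\Omega(n^{J/3})$ members.

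For a rich type $\tau$ in $Z$, call a height *allowed* if it is $0$, is $K$, or is a short height occurring at least $K$ times in $\tau$. Some short height is not allowed, since $\tau$ is not saturated.

Given a multiset $S$ of short towers, assign an allowed height to each. Let $A$ be the total increase and $B$ the total decrease. Let $\Phi(S)$ be the minimum of $\max(A,B)$ over all rich $\tau$ in $Z$ and all assignments. For a partition $\mu$ of $n$ within distance $O(n^{5/6})$ of the family, with short towers $S(\mu)$, we claim that
$$D(\mu)=2\Phi(S(\mu))+O(1).\tag{4}$$

For the upper bound, carry out the assignment, balancing $A-B=o(n)$ on a huge tower. Then $O(1)$ moves build the remaining short towers that $\tau$ requires.

For the lower bound, types that are not rich are at distance $\Omega(n)$. Along a walk to a rich type, follow each tower of $S(\mu)$. All but $O(1)$ of them vanish, end at an allowed height, or end tall. This gives an assignment in which $A$ is at most the number of placements and $B$ is at most the number of removals, up to $O(1)$. Placements and removals alternate, so (4) follows.

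Let $S^{+}$ be $S$ with $q$ additional towers of each short height. We claim that
$$\Phi(S)\le\Phi(S^{+})-\lfloor q/(4K)\rfloor.\tag{5}$$

Restrict an optimal assignment for $S^+$ to $S$. The added towers of a height that is not allowed contribute at least $q$ to $A+B$. So one of $A$ and $B$ drops by at least $q/2$.

If $A$ does, reassign $\lfloor q/(4K)\rfloor$ of the lowered towers to height $K$, or all of them if there are fewer. This raises $A$ by at most $q/4$, and it lowers $B$ by at least $\lfloor q/(4K)\rfloor$ or to $0$. If $B$ does, reassign raised towers to height $0$ in the same way. This proves (5).

Take $Q=2Kq+2$ with $q$ a large constant. Let two members $\lambda$ and $\tilde\lambda$ first differ at index $i$, with $\tilde u_i\ge u_i+Q$. Put $\rho=\sum_{l\le i}\tilde u_l2^lW$, and let $\mu$ attain $M_\rho(\lambda)$. Follow the towers along a walk of length $2\rho$ from $\lambda$ to $\mu$. The short towers of $\mu$ are either new, with total height at most $\rho$, or remnants of medium towers.

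Let $R$ be the number of remnants. Their original heights sum to at most $\rho+KR\le\rho+W$. Every medium tower outside the first $i$ groups has height at least $2^{i+1}W$, so
$$R\le\sum_{l\le i}u_l+\frac{\tilde u_i-u_i}{2}+1\le\sum_{l\le i}\tilde u_l-Kq.$$

Starting from $\tilde\lambda$, at most $\rho$ removals cut towers of the first $i$ groups into copies of these $R$ remnants and $q$ more towers of each short height. At most $\rho$ placements build copies of the new short towers of $\mu$. Balancing on a huge tower, we reach within $2\rho$ moves a partition $\tilde\mu$ with $S(\tilde\mu)=S(\mu)^+$. By (4) and (5),
$$M_\rho(\tilde\lambda)\ge D(\tilde\mu)>D(\mu)=M_\rho(\lambda)$$
when $q$ is large enough. In both cases the members of the family are pairwise inequivalent, which completes the proof. ∎
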